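# The size of the efficiency-inequity trade-off curve in supply constrained distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Organizations that distribute a scarce supply need to know how much efficiency each level of equity costs. Park and Berenguer (2020) measure these goals by utility per cost and by a utility-based Gini coefficient, and sample the trade-off curve on a grid. We determine the worst-case size of the exact curve. Consider their formulation with one open facility, divisible supply, $m\ge 9$ demand locations, and concave utility functions with at most $L\ge2$ linear segments. The curve has $\Theta(m^5L^2)$ corners in the worst case, and $\Theta(m^4L^2)$ when transportation costs are equal. With a fixed number $k$ of commodities delivered in location-specific baskets, and $m\ge 6k+3$, the order is $m^{3k+2}L^{k+1}$. With one commodity and linear utilities, it is only $m^2$, or $m$ under equal costs. In all these settings the exact curve can be computed in polynomial time. The lower bounds also hold for the number of noninferior points with integer supply.

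**Keywords.** location-distribution; Gini index; trade-off curve; fractional programming; worst-case analysis

## 1 Introduction

Supply constrained distribution problems ask how to divide a supply that falls short of demand among several locations. In not-for-profit settings the division is judged by both efficiency and equity, so the answer is a trade-off curve. Park and Berenguer (2020) model this problem with a piece-wise linear concave utility function at each demand location. They maximize utility per cost and minimize a Gini coefficient of relative utilities.

Their worst-case analysis concerns the work needed to find one point of the curve. The curve itself is approximated by varying an inequity bound $\epsilon$, which takes fifteen values in their study of food aid in Angola. They close by asking how the number of utility breakpoints affects computation, and by proposing a multi-commodity extension.

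The present paper asks how far the sampled curve can be improved. With divisible supply and given facilities, the exact curve is determined by finitely many corners. We find the worst-case order of their number. Table 1 gives the results for one commodity.

| | Linear utilities | At most $L\ge2$ segments |
|---|---|---|
| Equal transportation costs | $\Theta(m)$ | $\Theta(m^4L^2)$ |
| General transportation costs | $\Theta(m^2)$ | $\Theta(m^5L^2)$ |

Table 1: Worst-case number of corners with one facility, divisible supply and $m\ge9$ locations.

Our contributions are the following.

• We construct instances that attain every entry of Table 1. A single breakpoint per location raises the worst case from quadratic to quintic. These lower bounds remain valid with integer supply.

• We prove matching upper bounds, so the grid can be replaced by an exact polynomial-time method when supply is divisible. Polynomial time extends to any fixed number of capacitated candidate facilities.

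• We extend the tight bound to a fixed number $k$ of commodities delivered in baskets. For $L\ge2$, each added commodity multiplies the worst case by $\Theta(m^3L)$.

• We show that, for $L\ge 2$, the supply of one location can fall and rise $\Omega(m^3L)$ times as the equity requirement tightens.

Section 2 reviews related work and Section 3 defines the problem. Section 4 contains the worst-case analysis, Section 5 draws its consequences, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Literature review

**Gini-based trade-offs in location and distribution**

Mandell (1991) introduces bicriteria allocation models that weigh total output against the Gini coefficient. Eisenhandler and Tzur (2019) and Alem et al. (2021) use the coefficient in humanitarian logistics. Ohsawa et al. (2008) compute a full trade-off curve in polynomial time for the location of one facility in the plane. Their decision has two coordinates, whereas ours has up to $mL$. We know of no earlier bound, upper or lower, of the kind in Table 1 for Gini-based allocation with piece-wise linear utilities.

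**Parametric and fractional programming**

For a single ratio over binary variables, Dadush et al. (2023) accelerate Newton's method to a nearly linear number of iterations. Such bounds do not limit the number of points on a trade-off curve. General parametric linear programs, and even network problems, can have exponentially many breakpoints (Murty 1980, Carstensen 1983). Sums of absolute pairwise differences also appear as fusion penalties in statistics. Their solution paths, under a quadratic loss and without supply constraints, are studied by Chiquet et al. (2017) and Bento et al. (2018).

The closest work is geometric. Rörig et al. (2009), extending Eppstein's three-dimensional example based on Bern et al. (1995), show that a planar central section of a $d$-dimensional zonotope with $n$ generators has $\Theta(n^{d-1})$ vertices in the worst case. If both of our objectives were linear, their facet count would give $O((mL)^{k+1})$ corners. The Gini term raises the order by a factor $m^{2k+1}$. Our Lemma 4 uses the same principle as their construction, in which a path zigzags many times across a thin copy of a smaller instance. We also use the level-set decomposition of Hochbaum (2001) and the face-counting argument of Seidel (1995).

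## 3 Problem formulation

### 3.1 Objective functions and model

There are $m$ demand locations and one open facility, with fixed cost $F>0$ and unit transportation costs $d_j\ge0$. The utility function $u_j$ of location $j$ has $l_j\le L$ segments, with lengths $\Delta_j^a>0$ and slopes $c_j^1\ge\dots\ge c_j^{l_j}>0$. Segment $a$ receives $x_j^a\in[0,\Delta_j^a]$, and $x_j=\sum_a x_j^a$. The maximum utility $w_j=\sum_a c_j^a\Delta_j^a$ is the *weight* of $j$, and $r_j=\sum_a c_j^ax_j^a/w_j$ is its relative utility. Let

$$U=\sum_j w_jr_j,\qquad D=\sum_{j<j'}w_jw_{j'}|r_j-r_{j'}|,\qquad C=F+\sum_j d_jx_j .$$

To allow $k$ commodities, we suppose that each unit sent to $j$ is a basket containing $A_{ij}>0$ units of commodity $i$, whose supply is $s_i>0$.

**Definition 1.** *Problem $P_k$ is to maximize $EFF=U/C$ and minimize $Ineq=D/U$, subject to $0\le x_j^a\le\Delta_j^a$ and $\sum_jA_{ij}x_j=s_i$ for $i=1,\dots,k$. We consider only feasible instances.*

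When $k=1$, a change of units at each location gives $A_{1j}=1$. Then $P_1$ is the formulation of Park and Berenguer (2020) with one facility and divisible supply. It has *equal costs* if all $d_j$ coincide in these units.

As in their formulation, the constraints do not force the segments to be filled in order. We call an allocation *ordered* if $w_jr_j=u_j(x_j)$ for all $j$. Our upper bounds concern $P_k$ as stated. Our lower bounds use only ordered allocations, so they hold whether or not order is imposed.

### 3.2 Trade-off curve

**Definition 2.** *Let $\mathcal T$ be the set of pairs $(\epsilon,\kappa)$ such that some feasible allocation has $Ineq\le\epsilon$ and $1/EFF\le\kappa$. The **corners** of the trade-off curve are the vertices of $\mathcal T$.*

For $\mu>0$, let $\Lambda(\mu)$ be the minimum of $(C+\mu D)/U$ over feasible allocations.

**Proposition 1.** *The set $\mathcal T$ is a convex polyhedron. Its corners are noninferior and correspond one-to-one to the linear pieces of $\Lambda$. If there are $R$ corners and the data are rational, the corners can be listed by solving $O(R)$ linear programs of polynomial size.*

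*Proof.* See Appendix A1. □

**Example 1.** *Take linear utilities with $w_j=1$, demands $b_j$ with $b_1+\dots+b_a=a^3$ for every $a$, and $s=F=1$, $d_j=0$. Then $C=\sum_jb_jr_j$. Writing $U$, $D$ and $C$ as integrals over the level sets of $r$ gives $\Lambda(\mu)\ge\min_{1\le a\le m}\{a^2+\mu(m-a)\}$. Equality follows by setting $r_j=a^{-3}$ at the first $a$ locations and $r_j=0$ elsewhere. Term $a$ is the unique minimum at $\mu=2a$, so there are $m$ corners.*

## 4 Worst-case analysis

Throughout, $k$ is fixed and implied constants may depend on it. For $\omega\in\mathbb R^k$, define prices $\pi_j=d_j+\sum_iA_{ij}\omega_i$ and the Lagrangian function

$$\mathcal L(\lambda,\mu,\omega)=\max_{0\le x\le\Delta}\Big\{\lambda U-\mu D-\sum_j\pi_jx_j\Big\}+\omega\cdot s-F. \tag{1}$$

For $\mu>0$, linear programming duality gives

$$h(\lambda,\mu):=\max_{x\text{ feasible}}\{\lambda U-\mu D-C\}=\min_\omega\mathcal L(\lambda,\mu,\omega). \tag{2}$$

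The function $h$ is strictly increasing in $\lambda$, and its root is $\Lambda(\mu)$.

### 4.1 Upper bounds

The *height* of a breakpoint of $u_j$ is its utility divided by $w_j$. Cut $[0,1]$ at every height $\theta$ and at $1-\theta$. This gives $K\le2m(L-1)+1$ intervals $I_1,\dots,I_K$, in increasing order, which we call *layers*. Let $c_j(\theta)$ be the slope of $u_j$ at height $\theta$. For $\theta$ inside $I_\ell$, set

$$\phi_{j\ell}=\begin{cases}\pi_j/c_j(\theta)&\text{if }\pi_j\ge0,\\ \pi_j/c_j(1-\theta)&\text{if }\pi_j\le0.\end{cases}$$

For a set $S$ of locations, with total weight $w(S)$ and complement $\bar S$, let

$$f_\ell(S)=\lambda w(S)-\mu\, w(S)w(\bar S)-\sum_{j\in S}w_j\phi_{j\ell}.$$

**Lemma 1.** *For $\mu>0$, we have $\mathcal L=\sum_\ell|I_\ell|\max_Sf_\ell(S)+\omega\cdot s-F$. For every maximizer $S$ of $f_\ell$, there is a threshold $\tau$ with $\phi_{j\ell}<\tau$ on $S$ and $\phi_{j\ell}>\tau$ on $\bar S$.*

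The next lemma is the argument of Seidel (1995), stated in the form we need.

**Lemma 2.** *Let a finite system of inequalities define a nonempty polytope in $\mathbb R^n$. Let $\nu$ be the number of sets of $\lfloor n/2\rfloor$ inequalities that are tight at a common point of the polytope. Then the polytope has at most $2^{n+1}\nu$ nonempty faces.*

Each breakpoint of $\Lambda$ can be traced to ties in at most $k+1$ layers. The two lemmas allow us to count these ties.

**Proposition 2.** *An instance of $P_k$ with $K$ layers has $O(m^{2k+1}K^{k+1})$ corners. For $k=1$, it has $O(m^2K^2)$ corners under equal costs, $O(m^2)$ under linear utilities, and $O(m)$ under both.*

*Proof.* See Appendix A1 for both lemmas and the proposition. □

### 4.2 Lower bounds

We first build difficult instances of an auxiliary problem and then realize them in $P_k$. All data are rational.

**Definition 3.** *A **grouped program of order $k\ge0$** has finitely many items, partitioned into groups. Item $j$ has a weight $w_j>0$, a concave piece-wise linear function $\psi_j$ on $[0,1]$ with at most $L$ pieces, and coefficients $(\alpha_{0j},\dots,\alpha_{kj})$. Let*

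$$E(z)=\sum_j\psi_j(z_j)-\sum_{j<j'\text{ in the same group}}w_jw_{j'}|z_j-z_{j'}| .$$

*The value function of the program is*

$$V(t)=\max\Big\{E(z)+t\sum_j\alpha_{0j}w_jz_j:\ 0\le z\le1,\ \sum_j\alpha_{ij}w_jz_j=\sigma_i\ \ (1\le i\le k)\Big\}.$$

*The program is **regular** if it is feasible for all right-hand sides near $\sigma$.*

In the basic group, $N$ items repeatedly overtake one another as $t$ grows, which creates about $N^2L$ steps when $L\ge2$. Each of $J$ heavy items later drops, pulls the others down, and restarts the process.

**Lemma 3.** *Let $N,L\ge1$, $J\ge0$ and $H=(L-1)N+1$. There are a group of $N+J$ items with weights at least 1, numbers $v_j$, and a set $\mathcal E$ of $(J+1)NH$ positive integers with the following property. For each $e\in\mathcal E$, the function $E(z)+t\sum_jv_jw_jz_j$ has a unique maximizer $z^-$ on the unit cube throughout $t\in(e-1,e)$, and a unique maximizer $z^+$ throughout $t\in(e,e+1)$. Moreover, $z^+$ is obtained from $z^-$ by raising one item with $w_j=v_j=1$ by $1/H$. If $J=0$, all $v_j$ equal 1.*

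Pairing this group with a delayed mirror image makes a Lagrange multiplier oscillate. Each oscillation sweeps through all breakpoints of a smaller program.

**Lemma 4.** *Let $\gamma\in\{0,1\}$, and take a regular program of order $k-1$ whose value function has $B\ge1$ breakpoints. By rescaling it and adding two groups of $N+J$ items each, one obtains a regular program of order $k$ with at least $(J+1)NH\cdot B$ breakpoints. Old items have coefficients $(0,\alpha_{0j},\dots,\alpha_{k-1,j})$. New items have coefficients $(a_j,1-\gamma a_j,0,\dots,0)$ with $|a_j|<1$. If $J=0$, then $a_j$ is constant on each new group.*

The Gini coefficient compares all pairs of locations, not only pairs within a group. We therefore confine each group to a thin band of relative utilities between two heavy locations. Comparisons across bands then become linear.

**Lemma 5.** *Let $L\ge2$ and $k\ge1$. Take a regular program of order $k$ with $G$ groups and $B$ breakpoints, in which $\alpha_{0j}$ is constant on each group and $\alpha_{ij}>0$ for $i\ge1$. There is an instance of $P_k$, with one location per item and $G+1$ further locations, that has at least $B+1$ corners attained by ordered allocations. All $d_j$ equal 1, and $A_{ij}$ equals $\alpha_{ij}$ for items and 1 otherwise.*

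**Proposition 3.** *There are instances with $m$ locations in which the number of corners attained by ordered allocations exceeds:*

**(a)** *$\lfloor (m-2k-2)/(4k+1)\rfloor^{3k+2}(L-1)^{k+1}$, for $P_k$ with $L\ge2$ and $m\ge6k+3$;*

**(b)** *$\lfloor(m-4)/3\rfloor^4(L-1)^2$, for $P_1$ with equal costs, $L\ge2$ and $m\ge7$;*

**(c)** *$\lfloor(m-2)/2\rfloor^2$, for $P_1$ with linear utilities and $m\ge4$.*

*Proof.* See Appendix A1 for the three lemmas and the proposition. □

Since $K\le2mL$, Propositions 2 and 3 and Example 1 give our main result.

**Theorem 1.** *Fix $k\ge1$. For $L\ge2$ and $m\ge6k+3$, the maximum number of corners of an instance of $P_k$ is*

$$\Theta\big(m^{3k+2}L^{k+1}\big).$$

*For $P_1$ with $m\ge9$, the maximum is $\Theta(m^4L^2)$ under equal costs and $L\ge2$. It is $\Theta(m^2)$ under linear utilities, and $\Theta(m)$ under equal costs and linear utilities.*

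## 5 Managerial insights

### 5.1 Computing the exact curve

By Proposition 1 and Theorem 1, the exact curve of $P_k$ can be computed in polynomial time. No method that obtains one corner per subproblem can improve the order of the worst-case number of subproblems. Location decisions and capacities can also be included.

**Corollary 1.** *Consider the formulation of Park and Berenguer (2020) with divisible supply, positive slopes and fixed costs, and a fixed number $n$ of capacitated candidate facilities. Each feasible set of open facilities gives a polyhedron $\mathcal T$ with $O(m^{3n+2}L^{n+1})$ corners. For rational data, the union of these polyhedra, and hence the exact curve, can be computed in polynomial time.*

*Proof.* See Appendix A1. □

### 5.2 Impact of utility breakpoints

Proposition 2 shows that the placement of breakpoints matters as well as their number. If all locations use the same heights, such as quarters of their own maximum utility, then $K\le2L-1$. The bound for one commodity then falls from $O(m^5L^2)$ to $O(m^3L^2)$.

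### 5.3 Impact of the inequity bound

One might hope to label each location as a winner or a loser from tighter equity. This can fail badly.

**Corollary 2.** *For $L\ge2$ and $m\ge9$, there are an instance of $P_1$, a location $j$, and $\Omega(m^3L)$ increasing values of $\mu$ with the following property. For any choice of allocations attaining $\Lambda$ at these values, inequity strictly decreases while $x_j$ alternately falls and rises.*

**Corollary 3.** *The lower bounds of Theorem 1 also hold for the number of noninferior objective vectors when supply is integer.*

*Proof.* See Appendix A1 for both corollaries. □

## 6 Concluding remarks

With one facility and divisible supply, the trade-off curve between utility per cost and the utility-based Gini coefficient has polynomial size, and we have determined its worst-case order. For one commodity, diminishing returns raise the exponent of $m$ from two to five.

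Our difficult instances use weights of very different magnitudes, and the corners we count lie close together. They limit exact computation and do not show that a grid approximates the curve poorly. We leave open the exact order for two or more capacitated facilities, and upper bounds for the nonconvex variant that admits only ordered allocations.

# Appendix

## A1. Proofs

*Proof of Proposition 1.* Substitute $x'=x/U(x)$ and $\tau=1/U(x)$ (Charnes and Cooper 1962). Then $\mathcal T$ is the projection of the system

$$U(x')=1,\quad 0\le x'\le\tau\Delta,\quad \sum_jA_{ij}x'_j=\tau s_i,\quad D(x')\le\epsilon,\quad \tau F+\sum_jd_jx'_j\le\kappa,$$

in which the first two conditions force $\tau>0$. With one extra variable per pair of locations, the system is linear and of polynomial size. Since $\mathcal T=\mathcal T+\mathbb R^2_+\subseteq\mathbb R^2_+$, each vertex uniquely minimizes $\kappa+\mu\epsilon$ on an open interval of positive $\mu$. This proves the first two claims.

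To list the corners, we follow Aneja and Nair (1979). Start with the two lexicographic minima. For two consecutive known vertices, minimize the function $\kappa+\mu\epsilon$ that takes equal values at them, breaking ties by $\epsilon$. Each step finds a new vertex or certifies an edge. □

*Proof of Lemma 1.* For given $r_j$, the term $\pi_jx_j$ is minimized by filling the segments in order if $\pi_j\ge0$, and in reverse order otherwise. Its minimum is $w_j\int_0^{r_j}\phi_{j\ell(\theta)}\,d\theta$, where $\ell(\theta)$ is the layer containing $\theta$. With $S_\theta=\{j:r_j>\theta\}$, the maximand in (1) becomes $\int_0^1f_{\ell(\theta)}(S_\theta)\,d\theta$. It therefore suffices to find nested maximizers of the $f_\ell$.

Let $S_\ell$ be a maximizer of largest cardinality. Each $f_\ell$ is supermodular, and $\phi_{j\ell}$ is nondecreasing in $\ell$ for either sign of $\pi_j$. So for $\ell<\ell'$,

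$$f_\ell(S_\ell\cup S_{\ell'})-f_\ell(S_\ell)\ge f_\ell(S_{\ell'})-f_\ell(S_\ell\cap S_{\ell'})\ge f_{\ell'}(S_{\ell'})-f_{\ell'}(S_\ell\cap S_{\ell'})\ge0 .$$

Hence $S_{\ell'}\subseteq S_\ell$.

For any maximizer $S$, put $\tau=\lambda+\mu(w(S)-w(\bar S))$. Removing $j\in S$ cannot increase $f_\ell$, so $\phi_{j\ell}\le\tau-\mu w_j$. Adding $j\notin S$ cannot either, so $\phi_{j\ell}\ge\tau+\mu w_j$. □

*Proof of Lemma 2.* Relax the right-hand sides by small generic positive amounts. The new polytope is simple, and each of its feasible bases is a feasible basis of the original system. Its normal fan therefore refines the original one, so it has at least as many faces.

Fix a generic linear function. At each new vertex, at least $\lceil n/2\rceil$ edges go up or at least $\lceil n/2\rceil$ go down. The vertex is thus the lowest or highest point of a face defined by $\lfloor n/2\rfloor$ inequalities of its basis. There are consequently at most $2\nu$ vertices, and each lies in $2^n$ faces. □

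*Proof of Proposition 2.* By (2), the hypograph of $\Lambda$ is the projection of the set of points $q=(\lambda,\mu,\omega)$ with $\mu>0$ and $\mathcal L(q)\le0$. Choose a box in $\{\mu>0\}$ that contains a preimage of every breakpoint.

The hyperplanes $\pi_j=0$ divide $\mathbb R^k$ into closed full-dimensional cells $Z$. Let $B_Z$ be the part of the box with $\omega\in Z$, and let $Q_Z=\{q\in B_Z:\mathcal L(q)\le0\}$. The polytope $B_Z$ has $O(m)$ defining inequalities, and every $f_\ell(S)$ is affine on it. A breakpoint is an extreme point of the hypograph, so it is the image of a vertex of some $Q_Z$. We count these vertices.

*Step 1: reduction to $k+1$ layers.* Let $q$ be a vertex of $Q_Z$. Collect the normals of the inequalities of $B_Z$ that are tight at $q$. Collect also the vectors $\nabla f_\ell(S)-\nabla f_\ell(S')$, where $S$ and $S'$ both maximize $f_\ell$ at $q$. Small moves orthogonal to all these vectors stay in $B_Z$, and $\mathcal L$ is affine along them by Lemma 1. If the vectors had rank at most $k$, these moves would include a plane. Then $\mathcal L$ would be constant on a segment centered at $q$, which is impossible at a vertex.

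So $k+1$ of the vectors are independent. They involve at most $k+1$ layers, say $\ell_1,\dots,\ell_{k+1}$ with repetitions allowed. For large $Y$, consider the polytope in $\mathbb R^{2k+3}$ given by

$$\hat B_Z=\{(q,y):q\in B_Z,\ \ f_{\ell_b}(S)\le y_b\le Y\ \text{ for all } S\text{ and } b=1,\dots,k+1\}.$$

Lift $q$ by setting $y_b=\max_Sf_{\ell_b}(S)$. A direction preserving all tight inequalities is determined by its $q$-part, which is orthogonal to $k+1$ independent vectors. The lifted point thus lies on a vertex or an edge of $\hat B_Z$. The projection of such a face contains at most two vertices of $Q_Z$. It remains to show that, for each of the $K^{k+1}$ lists of layers, the polytopes $\hat B_Z$ have $O(m^{2k+1})$ faces in total.

*Step 2: counting faces.* By Lemma 2, it suffices to count cells $Z$ together with $k+1$ simultaneously tight inequalities of $\hat B_Z$. Suppose $a$ of them have the form $f_{\ell_b}(S)\le y_b$. The indices $b$ can be chosen in $O(1)$ ways. Given $Z$, the other inequalities can be chosen in $O(m^{k+1-a})$ ways.

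The $a$ sets are maximizers at a common point, so Lemma 1 provides strict thresholds $\tau_1,\dots,\tau_a$. Strictness lets us move $\omega$ into the interior of $Z$. The cell and the sets are then determined by the signs of $O(m)$ affine functions of $(\omega,\tau)\in\mathbb R^{k+a}$. These are the prices, and the differences between each threshold and each of the two formulas for $\phi_{j\ell}$ in the corresponding layer. An arrangement of $O(m)$ hyperplanes in $\mathbb R^{k+a}$ has $O(m^{k+a})$ sign vectors. The product of the counts is $O(m^{2k+1})$, as required.

*Special cases with $k=1$.* Under equal costs there are two cells, and inside each the order of the $\phi_{j\ell}$ in a layer is fixed. The count $O(m^{1+a})$ improves to $O(m^a)$, giving $O(m^2K^2)$.

Under linear utilities there is one layer, and $f_1(S)$ is affine everywhere. The part of the box with $\mathcal L\le0$ is a polytope in $\mathbb R^3$, defined by the box and the inequalities $f_1(S)+\omega s\le F$. Such an inequality is tight only where $S$ is a maximizer. As in Step 2, there are $O(m^2)$ such sets, or $O(m)$ under equal costs. Lemma 2 with $n=3$ completes the proof. □

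*Proof of Lemma 3.* First let $J=0$ and $w_j=v_j=1$ for $j=1,\dots,N$. For integer $a$, put $\chi_a=\min(1,\max(0,a/H))$. For $a=1,\dots,LN$, piece $a$ is the interval $[\chi_{a-N},\chi_a]$. It belongs to the item $j\equiv a\pmod N$, and $\psi_j$ has slope $-2Na$ on it. Each $\psi_j$ is concave with $L$ pieces.

Suppose $|t-2Na|\le N$. The pair terms change the slope in any coordinate by at most $N-1$. The objective therefore strictly increases along every piece of index below $a$, and strictly decreases along every piece of index above $a$. At a maximizer, the owner $j$ of piece $a$ lies in that piece, and the other items sit at $\chi_{a-1},\dots,\chi_{a-N+1}$.

These positions include every multiple of $1/H$ interior to piece $a$. On successive subintervals of length $1/H$, the slopes in $z_j$ are thus $t-2Na+b$, for strictly decreasing integers $b\in[1-N,N-1]$. As $t$ crosses this window, item $j$ climbs its piece in steps of $1/H$, at distinct integers interior to the window. All items are at 0 for $t\le N$ and at 1 for $t\ge2LN^2+N$. Hence there are $NH$ steps, all in $(0,\Gamma)$ with $\Gamma=3LN^2$.

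For general $J$, subtract $J\Gamma z$ from each $\psi_j(z)$ and put $W_0=N+J\Gamma$. Add heavy items $a=1,\dots,J$ with weight $\Gamma$, coefficient $v=-W_0$ and function $\psi(z)=W_0\Gamma t_az$, where $t_a=(2a-\frac12)\Gamma$.

Let $t\in[2b\Gamma,(2b+1)\Gamma]$ with $b\in\{0,\dots,J\}$. Apart from pair terms, the slope of heavy item $a$ is $W_0\Gamma(t_a-t)$, and $|t_a-t|\ge\Gamma/2>1$. Its pair terms contribute at most $W_0\Gamma$. So the first $b$ heavy items sit at 0 and the rest at 1. They add $(J-2b)\Gamma$ to the slope of each original item. The original items therefore behave as in the case $J=0$ at parameter $t-2b\Gamma$, and make all $NH$ steps for each $b$. □

*Proof of Lemma 4.* The first new group is that of Lemma 3. Let $W_0$ be its total weight and $z(T)$ its maximizer at parameter $T$. The second is a copy with the same weights, in which $v_j$ is replaced by $-v_j$ and $\psi_j(z)$ by $\psi_j(1-z)-\frac12v_jw_j(1-z)$. Its maximizer at $T$ is $\mathbf 1-z(T-\frac12)$. For each $e\in\mathcal E$, the maximizers of the two groups therefore satisfy

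$$\sum_{\text{new }j}w_jz_j=\begin{cases}W_0&\text{at }T=e-\frac14,\\ W_0+1/H&\text{at }T=e+\frac14.\end{cases} \tag{3}$$

Choose $\xi>0$ with $\xi\sum_{\text{new}}|v_j|w_j<1/(4H)$ and set $a_j=\xi v_j$. Then $|a_j|<1$. Give the first constraint the right-hand side $\sigma^+=W_0+1/(2H)$.

Multiply the old weights and right-hand sides by $\delta>0$, and the old $\psi_j$ by $\delta^2$. The old value function becomes $V_\delta(p)=\delta^2V(p/\delta)$. Dualizing the first constraint expresses the new value function as

$$V^+(t)=\min_p\{\Phi(t,p)+V_\delta(p)-\sigma^+p\}, \tag{4}$$

where $\Phi(t,p)$ is the maximum over the new items of $E(z)+\sum_j(ta_j+p(1-\gamma a_j))w_jz_j$.

At the finitely many times $t_e^\pm=(e\pm\frac14)/\xi$, the maximizer in $\Phi(t,0)$ is unique. The objective is piece-wise linear, so this maximizer persists for $|p|\le p_0$, for some $p_0>0$. Take $\delta$ so small that all breakpoints of $V_\delta$ lie in $(-p_0,p_0)$, and the old items always contribute less than $1/(4H)$ in absolute value to the first constraint. The new items can contribute any value in $[0,2W_0]$ to that constraint and appear in no other. Hence the program is regular.

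At $t_e^\pm$, equation (3) shows that the slopes of the convex function minimized in (4), on $(-p_0,p_0)$, differ from $\pm1/(2H)$ by less than $1/(2H)$. Thus

$$\text{every minimizer has } p\ge p_0\text{ at }t_e^-,\quad\text{and } p\le-p_0\text{ at }t_e^+. \tag{5}$$

Number the maximal closed intervals on which $V_\delta$ is affine from 0 to $B$. On each closed linear piece of $V^+$ within $[t_e^-,t_e^+]$, a single solution $z$ is optimal throughout. By complementary slackness, its old part attains $V_\delta(p)$ for every minimizer $p$ at every time in the piece. All these minimizers therefore lie in one numbered interval, whose number we assign to the piece.

Consecutive pieces share a time and hence a minimizer, so their numbers differ by at most one. By (5), the first number is $B$ and the last is 0. So $V^+$ has at least $B$ breakpoints in each of the $|\mathcal E|$ disjoint intervals $(t_e^-,t_e^+)$. □

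*Proof of Lemma 5.* The program is fixed, $M$ is a large integer, and $\eta=M^{-3}$. Asymptotic notation in this proof refers to $M\to\infty$. Assume $\psi_j(0)=0$, and extend $\psi_j$ to $\mathbb R$ by continuing its outer pieces. Number the groups so that their values of $\alpha_{0j}$ are $\rho_1\ge\dots\ge\rho_G$, and put $\rho_0=-\rho_{G+1}=\max_g|\rho_g|$.

*Step 1: the instance.* We specify a location by its weight and by the supply $X_j(r)$ needed to reach relative utility $r$, with $X_j(0)=0$. Positive nondecreasing slopes of $X_j$ give a concave utility function.

The further locations are *walls* $a=0,\dots,G$. Wall $a$ has weight $w=M+M^2(\rho_a-\rho_{a+1})/2$ and *level* $\frac12+a\eta$. Its function $X$ has slope $w$ below that level and $M^4w$ above it. The total weight $W$ of all locations satisfies $2M\le W=O(M^2)$.

An item $j$ of group $g$ keeps its weight, and we write $r_j=\frac12+\eta(g-1+z_j)$. Let $\beta_j$ be the weight of the walls $a\ge g$ and of the groups after $g$, minus the weight of the walls $a<g$ and of the groups before $g$. Telescoping gives $\beta_j=\rho_gM^2+O(M)$. Set

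$$X_j'(r_j)=(M^3+\beta_j)w_j-\psi_j'(z_j).$$

These slopes are positive and nondecreasing, and take at most $L$ values.

Let $x^0$ be the ordered allocation with all walls at their levels and $z=0$. Its values of $U$ and $D$ satisfy $U^0\ge W/2$ and $D^0\le G\eta W^2$. Put

$$s_i=\sum_jA_{ij}x_j^0+\sigma_i,\qquad F=M^3U^0-\sum_jx_j^0 .$$

For large $M$ both are positive, since $\sum_jx_j^0$ is of order $M^3$ and $U^0\ge M$.

*Step 2: confinement.* For $t$, $y$ and $p\in\mathbb R^k$ in bounded sets, take

$$\mu=1+t/M^2,\qquad \omega=-\eta p,\qquad \lambda=M^3+(\mu D^0-\eta y)/U^0=M^3+O(1/M).$$

All estimates below are uniform on these sets. The prices are $1+O(\eta)>0$, so every maximizer in (1) is ordered.

Consider one-sided slopes of the maximand in a coordinate $r_j$, per unit of weight. For a wall, they are at least $\lambda-\mu W-\pi_j>0$ below its level and at most $\lambda+\mu W-\pi_jM^4<0$ above it. So every wall sits at its level.

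For an item, the slope equals the weight above it, minus the weight below it, minus $\beta_j$, up to $O(1)$. Each wall weighs at least $M$. The slope is therefore at most $-2M+O(1)$ when $z_j>1$, and at least $2M-O(1)$ when $z_j<0$. So $0\le z\le1$.

*Step 3: the limit.* On these allocations,

$$D=D^0+\eta\Big(\sum_{j<j'\text{ in the same group}}w_jw_{j'}|z_j-z_{j'}|-\sum_j\beta_jw_jz_j\Big),$$

$$x_j=x_j^0+\eta\big((M^3+\beta_j)w_jz_j-\psi_j(z_j)\big)=x_j^0+w_jz_j+o(1). \tag{6}$$

The coefficient of $\eta w_jz_j$ in the maximand of (1) is

$$\lambda+\mu\beta_j-\pi_j(M^3+\beta_j)=t\alpha_{0j}+\sum_{i\ge1}p_i\alpha_{ij}+o(1).$$

The terms of (1) that do not depend on $z$ add up to $(\lambda-M^3)U^0-\mu D^0-\eta p\cdot\sigma=-\eta(y+p\cdot\sigma)$. Hence $\mathcal L=\eta\,(\Xi(t,p)-y+o(1))$, where

$$\Xi(t,p)=\max_{0\le z\le1}\Big\{E(z)+\sum_j\Big(t\alpha_{0j}+\sum_{i\ge1}p_i\alpha_{ij}\Big)w_jz_j\Big\}-p\cdot\sigma .$$

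By duality, $\min_p\Xi(t,p)=V(t)$. By regularity, $\Xi(t,p)\ge c\|p\|-O(1)$ for some $c>0$. Since $\mathcal L$ is convex in $\omega$, for large $M$ it has a minimum, and all its minimizers correspond to $p$ in a fixed ball. The instance is therefore feasible, and (2) gives $h(\lambda,\mu)=\eta(V(t)-y+o(1))$. The root of $h$ corresponds to $y=V(t)+o(1)$, that is,

$$M^3\big(\mu D^0-U^0(\Lambda(\mu)-M^3)\big)\longrightarrow V(t),\qquad \mu=1+t/M^2. \tag{7}$$

Surround the breakpoints of $V$ by disjoint bounded open intervals. On each, the graph of $V$ contains three non-collinear points. For large $M$, so does the graph of the left side of (7). Thus $\Lambda$ has at least $B$ breakpoints in this range.

Every allocation attaining $\Lambda(\mu)$ in this range maximizes (1) at $\lambda=\Lambda(\mu)$ and a minimizing $\omega$, so it is ordered. For later use, consider any limit of its vectors $z$ as $M\to\infty$ with $t$ fixed. The limit is feasible for the program by (6), and attains $\Xi(t,p)$ for some $p$. It is therefore optimal for $V(t)$. □

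*Proof of Proposition 3.* (a) Let $N=\lfloor(m-2k-2)/(4k+1)\rfloor$ and $N'=m-4kN-2k-2\ge N$. Lemma 3 with $N'$ items and $J=0$ gives a program of order 0 with $\alpha_{0j}=1$ and at least $N^2(L-1)$ breakpoints. Apply Lemma 4 $k$ times with $J=N$ and $\gamma=1$. Each application multiplies the count by at least $N^3(L-1)$. The result has $2k+1$ groups and $m-2k-2$ items.

The coefficients of each item sum to 1, and $\alpha_{0j}<1$. So the sum of the $k$ constraints has positive coefficients. Add a large multiple of this sum to each constraint. This invertible change makes all constraint coefficients positive and preserves regularity. Replacing every $\alpha_{0j}$ by 1 adds $t$ times the sum of the original constraints to the objective, which changes $V$ by a linear function. Lemma 5 now applies and gives $m$ locations.

(b) Let $N=\lfloor(m-4)/3\rfloor$. Start from Lemma 3 with $m-2N-4$ items and $J=0$. Apply Lemma 4 once with $J=0$ and $\gamma=0$. This gives at least $N^4(L-1)^2$ breakpoints, with $\alpha_{0j}$ constant on each of three groups and $\alpha_{1j}=1$. The instance from Lemma 5 has $A_{1j}=d_j=1$.

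(c) Take the group of Lemma 3 with $L=1$, $N=\lfloor(m-2)/2\rfloor$ and $J=m-2-N$. Write $\psi_j(z)=\psi_jz$ and let $W_0$ be its weight. Integrating over level sets shows that its value function is

$$\Phi(t)=\max_S\Big\{\sum_{j\in S}(\psi_j+tv_jw_j)-w(S)(W_0-w(S))\Big\}.$$

It has at least $N^2$ positive breakpoints.

For the items, put $q_j=-v_jw_j$ and $p_j=\psi_j+\nu w_j$, with $\nu>0$ chosen so that all $p_j>0$. Add two locations $\circ$ and $*$ with

$$(w_\circ,p_\circ,q_\circ)=(M,\ M(M+\nu+W_0),\ 0),\qquad (w_*,p_*,q_*)=(M+\nu,\ 1,\ M^3).$$

Let $W$ be the total weight. Give each location a linear utility with maximum $w_j$, demand $b_j=M'p_j+w_j$, and cost $d_j=(M'w_j-q_j)/b_j$. Put $F=\sum_jq_j$ and $s=\sum_jb_j-W$. For large $M$, and then large $M'$, we have $F>0$, $d_j\ge0$ and $b_j\ge W$.

With $\bar r=\mathbf 1-r$, the supply constraint reads $\sum_jb_j\bar r_j=W$. It gives $U=M'\sum_jp_j\bar r_j$, and also $C=M'U+\sum_jq_j\bar r_j$. Since $b_j\ge W$, some positive multiple of the indicator of any nonempty set $Z$ is a feasible $\bar r$. Integrating over the level sets of $\bar r$ therefore yields

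$$M'(\Lambda(\mu)-M')=\min_{Z\ne\emptyset}\frac{q(Z)+\mu\,w(Z)(W-w(Z))}{p(Z)} .$$

Fix $\mu>0$ and let $M\to\infty$. The ratio tends to infinity if $*\in Z$ or if $Z$ contains only items. For $Z=\{\circ\}\cup S$ with $S$ a set of items,

$$w(Z)(W-w(Z))=p_\circ+\nu w(S)+w(S)(W_0-w(S)).$$

Consequently $p_\circ\big(M'(\Lambda(\mu)-M')-\mu\big)\to-\mu\,\Phi(1/\mu)$. The limit has at least $N^2$ breakpoints. By the argument following (7), so does $\Lambda$ for large $M$. □

*Proof of Corollary 1.* Fix the open facilities, with unit costs $d_{ij}$. The vector $\sigma$ of their shipments ranges over the polytope $\Sigma$ defined by nonnegativity, the capacities and the total supply. Dualize the equations that define $\sigma$. In (1), the price becomes $\pi_j=\min_i(d_{ij}+\omega_i)$, and $\omega\cdot s$ becomes $\max_{\sigma\in\Sigma}\omega\cdot\sigma$.

Take as cells $Z$ those of the $O(m)$ hyperplanes $d_{ij}+\omega_i=0$, $d_{ij}+\omega_i=d_{i'j}+\omega_{i'}$ and $\omega_i=\omega_{i'}$. Both new expressions are affine on each cell. On a cell, each $\phi_{j\ell}$ equals one of at most $2n$ fixed affine functions. The proof of Proposition 2 applies with $k\le n$, and that of Proposition 1 is unchanged. There are at most $2^n$ sets of open facilities. □

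*Proof of Corollary 2.* Use the program in Proposition 3(a) with $k=1$. By (5), every optimal solution has all old items at 1 at each time $t_e^-$, and at 0 at each time $t_e^+$. By (6) and the last paragraph of the proof of Lemma 5, for large $M$ the supply of any old item alternates at the corresponding values of $\mu$. There are $2(N+1)NH=\Omega(m^3L)$ such values.

The inequity of optimal allocations is nonincreasing in $\mu$. If it were equal at two consecutive values, each of the two allocations would be optimal at both. This contradicts the alternation, which holds for every choice of optimal allocations. □

*Proof of Corollary 3.* The instances are rational, so every corner is attained by a rational allocation. Choose a unit of supply that makes these allocations and all segment lengths integral, and then rescale utilities to make all slopes integral. Each objective is multiplied by a positive constant. Every corner is now attained by an integer allocation, and it stays noninferior when the feasible set is restricted to integer allocations. □
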